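# The critical step-size of averaged linear regression with online standardized data

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic approximation, averaging, constant step-size, online standardization, products of random matrices.

## 1 Abstract

Duarte, Monnez and Albuisson proved that the averaged least square process with a constant step-size and online standardized data converges almost surely when the data have moments of order 4 and the step-size is small enough. We determine the exact range of step-sizes. With moments of order 2 only, there is a positive critical value below which the average converges almost surely. Above this value, for a nondegenerate regression, the average is almost surely unbounded. Under slightly stronger assumptions it is also unbounded at the critical value, so that the condition is necessary and sufficient. We likewise obtain the exact range of step-sizes for each Marcinkiewicz–Zygmund rate and for the iterated logarithm rate.

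## 2 Introduction

Throughout, a prime marks transposition, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. Positive constants $c,C$ may change from line to line.

Let $(R_j,S_j)$ be independent copies of a square integrable vector $(R,S)$ in $\mathbb R^p\times\mathbb R^q$. The covariance matrix of $R$ is invertible and no component of $S$ is constant. Let $\xi,\chi$ be the vectors of standardized components of $R,S$, and put
$$B=E[\xi\xi'],\qquad F=E[\xi\chi'],\qquad \theta=B^{-1}F,\qquad \varepsilon=\chi-\theta'\xi .$$
The extreme eigenvalues of $B$ are $\lambda\le\lambda_{max}$.

In a data stream the means and variances are unknown. Step $n$ receives the next $m_n\ge1$ observations, indexed by $I_n$. They are standardized with the empirical means and standard deviations of all earlier observations, which gives $\hat\xi_j,\hat\chi_j$. Arbitrary values are used while an estimate is undefined or an empirical variance is zero. With
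$$B_n=\frac1{m_n}\sum_{j\in I_n}\hat\xi_j\hat\xi_j',\qquad F_n=\frac1{m_n}\sum_{j\in I_n}\hat\xi_j\hat\chi_j',\tag{1}$$
and $X_1$ independent of the sample, the averaged process is
$$X_{n+1}=X_n-a(B_nX_n-F_n),\qquad Y_n=\frac1n\sum_{j=1}^nX_j.\tag{2}$$
Duarte, Monnez and Albuisson [1, Theorem 7 and Corollary 8] extended a result of Györfi and Walk [2] to this setting. They proved that $Y_n\to\theta$ almost surely (a.s.) if moments of order 4 exist and
$$a<\min\Big(\frac1{\lambda_{max}},\frac{2\lambda}{\lambda^2+b_1}\Big),\qquad b_1=E\|\xi\xi'-B\|^2.\tag{3}$$
Online standardization was later applied to logistic regression in [3].

More is known when the coefficients $(B_n,F_n)$ are i.i.d. The mean square regime is studied by Défossez and Bach [4] and Mou et al. [5]. Li, Lou, Richter and Wu [6] give sufficient step-size bounds for contraction in $L^s$, $s>1$, and limit laws for the average. Gürbüzbalaban, Şimşekli and Zhu [7] and Damek and Mentemeier [8] relate the step-size to the tail index of the stationary law, through the theory of Kesten [9] and Guivarc'h and Le Page [10]. The results of [8] assume invertibility, strong irreducibility and proximality. For rotation invariant designs, they identify the step-size at which the tail index is 1. For stationary dependent data, Li and Wu [11] obtain pathwise stability at small step-sizes from second moments. These results do not apply to (1), whose coefficients are nonstationary and depend on the whole past.

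Fix a batch size $m$. Let $\Pi_n$ be the product of $n$ independent copies of
$$A=I-aB^*,\qquad B^*=\frac1m\sum_{j=1}^m\xi_j\xi_j',$$
with $\Pi_0=I$. When $E|\xi|^{2s}<\infty$, define
$$\rho_s(a)=\lim_n\big(E\|\Pi_n\|^s\big)^{1/(ns)}=\inf_{n\geq1}\big(E\|\Pi_n\|^s\big)^{1/(ns)},\qquad a_s=\sup\{a>0:\rho_s(a)<1\}.$$
If the standardization were known, convergence for $\rho_1(a)<1$ would be a standard consequence of the ergodic theorem. Our main result is that $a_1$ is the exact threshold for the online process. For $m_n=m$ and with moments of order 2 only, $0<a_1\le 2/\lambda_{max}$ and
$$a<a_1\ \Longrightarrow\ Y_n\to\theta\ \text{ a.s.},\qquad\qquad a>a_1\ \Longrightarrow\ \limsup_n\|Y_n\|=\infty\ \text{ a.s.}$$
The second implication holds under the nondegeneracy assumption H1b below. In detail, the contributions are these:

- Section 3 proves a convergence theorem for general adapted coefficients. It contains Theorem 7 of [1] and removes its conditional variance bounds and its summability assumption.
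- For $1\le s<2$, moments of order $2s$ and $a<a_s$ give $Y_n-\theta=o(n^{1/s-1})$ a.s. Moments of order 4 and $a<a_2$ give $O(\sqrt{\log\log n/n})$. This last case covers all the step-sizes in (3).
- Section 4 proves that each of these conclusions fails a.s. for $a>a_s$, and under mild extra conditions for $a=a_s$. No density, invertibility or proximality is required, so sampling from a finite dataset is covered.

Examples are given in section 5.

## 3 Convergence of the averaged process below the critical step-size

Fix $s\in[1,2]$ and put
$$\phi_n=n^{1/s}\quad(s<2),\qquad \phi_n=\sqrt{n\log\log n}\quad(s=2),$$
where $\log\log n$ is read as 1 for $n<16$. The symbol $o_s$ means $o$ if $s<2$ and $O$ if $s=2$.

Let $(T_n)$ be a filtration. A random variable $z$ is *dominated* by $D\ge0$ if $P(|z|>t)\le P(D>t)$ for all $t$. It is dominated by $D$ *given $T_n$* if this holds with $P(|z|>t\mid T_n)$ on the left.

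### 3.1 Lemmas

The first lemma is the classical truncation argument. The truncation level in part 2 is that of de Acosta [12].

**Lemma 1** *Let $z_n$ be $T_{n+1}$-measurable random vectors, all dominated by $W\in L^s$.*

*1) If $s<2$, then $\sum_{j\le n}\big(z_j-E[z_j1_{|z_j|\le\phi_j}\mid T_j]\big)=o(\phi_n)$ a.s.*

*2) If $s=2$ and $\sum_{j\le n}E[|z_j|^2\mid T_j]=O(n)$ a.s., then $\sum_{j\le n}(z_j-E[z_j\mid T_j])=O(\phi_n)$ a.s.*

*Proof of Lemma 1.* 1) The series $\sum P(W>\phi_j)$ and $\sum\phi_j^{-2}E\min(W,\phi_j)^2$ converge. Apply the Borel–Cantelli lemma, the $L^2$ martingale convergence theorem and Kronecker's lemma.

2) Work coordinatewise and put $c_j=j/\phi_j$. Since $\sum_{j:c_j<w}\phi_j^{-1}\le Cw$,
$$\sum_j\phi_j^{-1}E[|z_j|;|z_j|>c_j]\le CEW^2.$$
By Kronecker's lemma, the terms $z_j1_{|z_j|>c_j}$ and their conditional expectations contribute $o(\phi_n)$.

The remaining martingale has increments at most $Cc_{2^k}$ up to time $2^k$. Its predictable variation is at most $Kn$ for all $n$ on an event whose probability tends to 1 as $K\to\infty$. By Freedman's inequality [13], a martingale with increments bounded by $c$ reaches modulus $x$ while its predictable variation is at most $v$ with probability at most $2\exp(-x^2/(2v+2cx))$. For $x=\Lambda\phi_{2^k}$ and $v=K2^k$, this gives the bound
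$$2\exp\big(-\Lambda^2\log\log 2^k/(2K+C\Lambda)\big),$$
which is summable in $k$ for large $\Lambda$. The Borel–Cantelli lemma concludes. ■

The next lemma takes the place of stationarity. Boundedness in $L^1$ would not be enough to apply Lemma 1.

**Lemma 2** *Let $v_n\ge0$ be $T_n$-measurable, with $v_1$ bounded and $v_{n+1}\le G_nv_n+H_n$. Suppose that $G_n,H_n\ge0$ are dominated by $D\in L^1$ given $T_n$, and that $E[G_n\mid T_n]\le\gamma<1$. Then all the $v_n$ are dominated by one integrable variable, and a.s.*
$$v_n=o(n),\qquad \sum_{j\le n}v_j=O(n).$$

*Proof of Lemma 2.* Choose $\gamma_1\in(\gamma,1)$, then $L\ge1$ and $\eta\in(0,1)$ with $\gamma_1+E[D;D>L]<1-\eta$, then $r>1$ with $L^{r-1}\gamma\le\gamma_1^r$. Put $\psi(x)=\min(x^r,1)$. For $x\ge0$,
$$E[\psi(G_nx)1_{G_n\le L}\mid T_n]\le\min(L^{r-1}\gamma x^r,1)\le\psi(\gamma_1x),$$
$$E[\psi(G_nx)1_{G_n>L}\mid T_n]\le E[\psi(Dx);D>L].$$
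Let $\nu$ be the unit mass at $\gamma_1$ plus the law of $D$ restricted to $(L,\infty)$. Since $y+z\le\max(y/(1-\eta),z/\eta)$, the functions $f_n(t)=E\psi(v_n/t)$ satisfy $f_{n+1}\le\mathcal Kf_n+h$, where
$$\mathcal Kf(t)=\int f\big((1-\eta)t/g\big)\,\nu(dg),\qquad h(t)=E\psi\big(D/(\eta t)\big).$$
As $\int_0^\infty\psi(y/t)\,dt=yr/(r-1)$, both $f_1$ and $h$ belong to $L^1(0,\infty)$. On this space $\mathcal K$ is a positive operator of norm $\int g\,\nu(dg)/(1-\eta)<1$. Hence
$$\sup_nP(v_n>t)\le\sum_{k\ge0}\mathcal K^k(f_1+h)(t)$$
is integrable in $t$. This proves the domination, and $v_n=o(n)$ follows from the Borel–Cantelli lemma.

Finally, Lemma 1 with exponent 1 and $z_j=v_{j+1}$ gives
$$\sum_{j\le n}v_{j+1}\le\gamma\sum_{j\le n}v_j+nED+o(n)\quad\text{a.s.},$$
and the last assertion follows because $\gamma<1$. ■

### 3.2 Theorem

Consider (2) with $X_1$ $T_1$-measurable and arbitrary $T_{n+1}$-measurable matrices $B_n,F_n$. The assumptions are as follows.

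(H1a) There is $D\in L^s$ such that a.s., for all large $n$, $\|B_n\|+\|F_n\|$ is dominated by $D$ given $T_n$.

(H2a) There are an invertible matrix $B$ and a matrix $F$ such that a.s.
$$\|E[B_n\mid T_n]-B\|+\|E[F_n\mid T_n]-F\|=o_s(\phi_n/n).$$

(H3a) There are a norm $N$ on $\mathbb R^p$ and $\rho<1$ such that a.s., for all large $n$ and all $x$,
$$E[N((I-aB_n)x)^s\mid T_n]\le\rho^sN(x)^s.$$

**Theorem 3** *Under H1a, H2a and H3a, $Y_n-B^{-1}F=o_s(\phi_n/n)$ a.s.*

**Remark 1** *The assumptions of Theorem 7 of [1] imply ours with $s=1$. Its conditional variance bounds give H1a with $P(D>t)=\min(1,C/t^2)$, and H2a is assumed there. If $b$ is its bound on $E[\|B_n-B\|^2\mid T_n]$, then*
$$E[|(I-aB_n)x|^2\mid T_n]\le\big((1-a\lambda)^2+a^2b+o(1)\big)|x|^2,$$
*so its step-size condition gives H3a. Its summability assumption H1b2 is not needed.*

*Proof of Theorem 3.* The columns of $X_n$ evolve separately, so take $q=1$. Put $\theta=B^{-1}F$.

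Step 1: localization.

Fix integers $n_0,K$. For $n\ge n_0$, let $J_n$ be the indicator of the event that $|X_{n_0}|\le K$ and that the inequalities of H1a and H3a hold at times $n_0,\dots,n$. Then $J_n$ is $T_n$-measurable and nonincreasing. As $n_0,K$ vary, the events $\Omega_0=\{J_n=1\text{ for all }n\geq n_0\}$ cover a set of probability 1. It suffices to prove the result on $\Omega_0$. All sums below start at $n_0$.

Put $v_n=J_nN(X_n)^s$ and choose $\eta>0$ with $(1+\eta)\rho^s<1$. The inequality $(y+z)^s\le(1+\eta)y^s+Cz^s$ gives $v_{n+1}\le G_nv_n+H_n$, where
$$G_n=(1+\eta)J_n\frac{N((I-aB_n)X_n)^s}{N(X_n)^s},\qquad H_n=CJ_n|F_n|^s,$$
and $0/0=0$. By Lemma 2, the $v_n$ are dominated by some $W\in L^1$, $v_n=o(n)$ and $\sum_{j\le n}v_j=O(n)$. Summing over dyadic blocks yields
$$\sum_{j\le n}o_s(\phi_j/j)\,(1+v_j)=o_s(\phi_n)\quad\text{a.s.}\tag{4}$$

Step 2: a strong law for the gradients.

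Let $g_n=J_n(B_nX_n-F_n)$ and $w_n=(1+v_n)^{1/s}$. Then $|g_n|\le CJ_n(\|B_n\|+|F_n|)w_n$. So $g_n$ is dominated by $CD(1+W)^{1/s}\in L^s$, with $D,W$ taken independent.

If $s<2$, then $\phi_j/w_j\to\infty$ a.s., and therefore
$$E[|g_j|1_{|g_j|>\phi_j}\mid T_j]\le C\phi_j^{1-s}w_j^s\,E[D^s;D>t]\Big|_{t=\phi_j/(Cw_j)}=o(\phi_j/j)(1+v_j).$$
If $s=2$, then $E[|g_j|^2\mid T_j]\le C(1+v_j)$. In both cases Lemma 1 and step 1 give
$$\sum_{j\le n}\big(g_j-E[g_j\mid T_j]\big)=o_s(\phi_n)\quad\text{a.s.}\tag{5}$$

Step 3: conclusion.

On $\Omega_0$, the recursion and H2a give
$$a\sum_{j\le n}g_j=X_{n_0}-X_{n+1}=o(n^{1/s}),\qquad E[g_j\mid T_j]=B(X_j-\theta)+o_s(\phi_j/j)(1+v_j).$$
With (4) and (5), we obtain $B\sum_{j\le n}(X_j-\theta)=o_s(\phi_n)$. ■

### 3.3 Application to linear regression with online standardized data

The norm in the next lemma is the usual converse Lyapunov construction for mean stability (see Ogura and Martin [14]).

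**Lemma 4** *Suppose $E|\xi|^{2s}<\infty$.*

*1) For every $\rho>\rho_s(a)$ there is a norm $N$ with $EN(Ax)^s\le\rho^sN(x)^s$ for all $x$.*

*2) $\rho_s(ta)\le1-t+t\rho_s(a)$ for $0<t<1$, and $\rho_s(a)\ge|1-a\lambda_{max}|$.*

*3) $\{a>0:\rho_s(a)<1\}=(0,a_s)$ and $0<a_s\le2/\lambda_{max}$.*

*Proof of Lemma 4.* For 1), take $N(x)^s=\sum_{n\ge0}\rho^{-ns}E|\Pi_nx|^s$. Conversely, by iteration, any norm with this property gives $\rho_s(a)\le\rho$.

Minkowski's inequality applied to $I-taB^*=(1-t)I+tA$ then gives the first part of 2). The second part follows from $E\Pi_n=(I-aB)^n$.

By 2), the set in 3) is an initial interval of $(0,2/\lambda_{max})$. It is open because $\rho_s$ is an infimum of continuous functions. As $a\to0$, the variable
$$\sup_{|x|=1}\big|a^{-1}(|x-aB^*x|^s-1)+s\,x'B^*x\big|$$
tends to 0 and is bounded by $C(1+\|B^*\|)^s$. Thus $\sup_{|x|=1}E|Ax|^s\le1-sa\lambda+o(a)$, and the set is nonempty. ■

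From now on $B_n,F_n$ are given by (1), and $T_n$ is generated by $X_1$ and the first $n-1$ batches. Put $Z=1+|\xi|^2+|\chi|^2$.

**Corollary 5** *Suppose that $(R,S)$ has moments of order $2s$ and that $m_n\ge m$ for all large $n$. If $s=1$ and $(m_n)$ is unbounded, suppose also that $E[Z\log Z]<\infty$. Then, for $0<a<a_s$,*
$$Y_n-\theta=o_s(\phi_n/n)\quad\text{a.s.}$$

*Proof of Corollary 5.* Let $B_n^*,F_n^*$ be the matrices (1) formed with $\xi_j,\chi_j$. Let $Q_n$ be the mean of $Z_j$ over $I_n$. These variables are independent of $T_n$.

Each component of $(\hat\xi_j,\hat\chi_j)$, $j\in I_n$, is an affine function of the corresponding component of $(\xi_j,\chi_j)$, with $T_n$-measurable slope and intercept. Let $\delta_n$ be the largest deviation of these slopes from 1 and of these intercepts from 0. On $\{\delta_n\le1\}$,
$$\|B_n-B_n^*\|+\|F_n-F_n^*\|\le C\delta_nQ_n.\tag{6}$$
Apply the Marcinkiewicz–Zygmund law ($s<2$) or the Hartman–Wintner law ($s=2$) to the components and their squares. At least $n-1$ observations precede step $n$, so $\delta_n=o_s(\phi_n/n)$ a.s. This proves H2a.

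Every $Q_n$ is dominated by the supremum of $k^{-1}(Z_1+\dots+Z_k)$ over $k\le\sup_nm_n$. This supremum is in $L^s$: directly if $(m_n)$ is bounded, and by Doob's inequalities for reversed martingales otherwise. This proves H1a.

Take $\rho<1$ and $N$ as in Lemma 4. The matrix $I-aB_n^*$ is the average, over the subsets of $I_n$ of size $m$, of matrices distributed as $A$. Minkowski's inequality and (6) give, for large $n$,
$$E[N((I-aB_n)x)^s\mid T_n]\le(\rho+C\delta_n)^sN(x)^s.$$
So H3a holds and Theorem 3 applies. ■

**Remark 2** *For $m=1$, condition (3) implies $a<a_2$, by the computation in Remark 1. The assumptions of Corollary 8 of [1] therefore already yield the iterated logarithm rate, for arbitrary batch sizes.*

## 4 Divergence of the averaged process at and above the critical step-size

In this section $m_n=m$, $s\in[1,2]$, and $(R,S)$ has moments of order $2s$. Two nondegeneracy assumptions are used.

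(H1b) 1) There is no subspace $\mathcal W$, other than $\{0\}$ and $\mathbb R^p$, such that $\xi\in\mathcal W\cup\mathcal W^\perp$ a.s.

2) $P(\xi\varepsilon'\ne0)>0$.

(H2b) There is no constant $c$ such that $|\xi|\in\{0,c\}$ a.s.

They hold, for instance, if $R$ has a density and the fit is not exact. H2b is needed only at $a=a_s$. **H1b is assumed throughout the section.** By keeping one component of $S$ for which H1b2 holds, we may take $q=1$.

Let $\mathcal A$ be the support of $A$. It contains $I-azz'$ for every $z$ in the support of $\xi$. A subspace invariant under $I-azz'$ contains $z$ or is orthogonal to $z$. By H1b1, $\mathcal A$ is therefore *irreducible*: its only invariant subspaces are $\{0\}$ and $\mathbb R^p$.

Put $A_n=I-aB_n^*$ and $\beta_n=\frac am\sum_{j\in I_n}\xi_j\varepsilon_j$. The triples $(A_n,\beta_n,Q_n)$ are i.i.d. copies of a triple $(A,\beta,Q)$ in $L^s$. The vector $\beta$ is centered and is not a.s. zero. Taking expectations shows that, for $x\in\mathbb R^p$ and $\mu\in\mathbb R$,
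$$Ax+\mu\beta=x\ \text{ a.s.}\quad\Longrightarrow\quad x=0\text{ and }\mu=0.\tag{7}$$

### 4.1 Lemmas

The first lemma adapts the invariant norm of Protasov [15]; see also [10]. Its proof uses the supermultiplicativity argument of Feng [16].

**Lemma 6** *Let $0<r\le s$ and $k=\rho_r(a)^r>0$. There is a continuous function $V$, positive off 0 and homogeneous of degree $r$, such that $EV(Ax)=kV(x)$. If $r\ge1$, $V^{1/r}$ is a norm.*

*Proof of Lemma 6.* Put $u_n=E\|\Pi_n\|^r\ge k^n$. By irreducibility, the images of a nonzero vector under products of at most $p-1$ elements of $\mathcal A$ span $\mathbb R^p$. So $\sum_{i<p}E\|G\Pi_iH\|^r>0$ for all nonzero matrices $G,H$. By compactness, this sum is at least $c\|G\|^r\|H\|^r$. Taking independent products for $G,H$ gives
$$cu_nu_l\le\sum_{i<p}u_{n+l+i}\le Cu_{n+l}.$$
A constant multiple of $(u_n)$ is thus supermultiplicative, and $u_n\le Ck^n$.

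The functions $V_n(x)=n^{-1}\sum_{j<n}k^{-j}E|\Pi_jx|^r$ are bounded by $C|x|^r$, and $V_n^{\min(1,1/r)}$ is even and subadditive. A subsequence therefore converges locally uniformly to some $V$. Since $EV_n(Ax)-kV_n(x)=O(1/n)$, dominated convergence gives $EV(Ax)=kV(x)$.

The sum of $V$ over an orthonormal basis is positive, because $u_j\ge k^j$. The zero set of $V$ is then a proper invariant subspace, so it is $\{0\}$. ■

Whenever $\rho_s(a)\ge1$, let $N$ be the norm given by Lemma 6 with $r=s$, so that
$$EN(Ax)^s=\rho_s(a)^sN(x)^s.\tag{8}$$

**Lemma 7** *Suppose $\rho_s(a)=1$. Then $a=a_s$. If H2b holds, then also $\rho_{1/2}(a)<1$.*

*Proof of Lemma 7.*

Step 1: an invariant cone.

Let $0<t\le1$, $0<r\le s$ and $\tilde A=(1-t)I+tA$. By (8), $EN(\tilde Ax)^r\le N(x)^r$. Suppose that $\rho_r(ta)=1$. Take $V$ from Lemma 6 for $\tilde A$, scaled so that $\max V/N^r=1$, and let $\mathcal C=\{x:V(x)=N(x)^r\}$. For $x\in\mathcal C$,
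$$N(x)^r=EV(\tilde Ax)\le EN(\tilde Ax)^r\le N(x)^r.$$
Hence the closed cone $\mathcal C\ne\{0\}$ is invariant under the support of $\tilde A$, and $EN(\tilde Ax)^r=N(x)^r$ on $\mathcal C$.

Step 2: $a=a_s$.

Otherwise $t=a_s/a<1$, and $\rho_s(ta)=1$ by Lemma 4. Use step 1 with $r=s$. For $x\in\mathcal C\setminus\{0\}$,
$$N(x)^s=EN(\tilde Ax)^s\le E\big((1-t)N(x)+tN(Ax)\big)^s\le(1-t)N(x)^s+tEN(Ax)^s=N(x)^s.$$
Equality throughout, with strict convexity when $s>1$, gives
$$N(\tilde Ax)=(1-t)N(x)+tN(Ax)>0\ \ (A\in\mathcal A),\qquad EN(\tilde Ax)=N(x).\tag{9}$$

Let $\partial(x)$ be the nonempty convex set of linear forms $f\le N$ with $f(x)=N(x)$. By (9), $\partial(\tilde Ax)\subset\partial(x)$. So $\partial(\tilde Ax)$ is the section of $\partial(x)$ by the affine hyperplane $\{f:f(\tilde Ax)=N(\tilde Ax)\}$. It equals $\partial(x)$ or has smaller dimension.

Choose $x\in\mathcal C\setminus\{0\}$ for which $\partial(x)$ has minimal dimension, and take $f\in\partial(x)$. The products $\tilde\Pi_n$ of copies of $\tilde A$ then satisfy $\partial(\tilde\Pi_nx)=\partial(x)$ a.s. Therefore
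$$f\big((I-taB)^nx\big)=Ef(\tilde\Pi_nx)=EN(\tilde\Pi_nx)=N(x)>0.$$
But $a\lambda_{max}\le2$ by Lemma 4, so $(I-taB)^n\to0$. This is a contradiction.

Step 3: $\rho_{1/2}(a)<1$ under H2b.

Otherwise $\rho_{1/2}(a)=1$. Use step 1 with $t=1$ and $r=1/2$. On $\mathcal C$, the means of orders $1/2$ and $s$ of $N(Ax)$ both equal $N(x)$. So $N(Ax)=N(x)$ for $x\in\mathcal C$ and $A\in\mathcal A$, and the compact set $\mathcal C\cap\{N=1\}$ is invariant.

Let $\mathcal C_0$ be the set of its points of minimal Euclidean length. Take $x\in\mathcal C_0$ and $A\in\mathcal A$. Since $(A^nx)$ is bounded and $A$ is symmetric, $x$ has no component along eigenvalues of modulus greater than 1. Thus $|Ax|\le|x|$, and minimality forces equality. It follows that $Ax\in\mathcal C_0$ and $A^2x=x$.

By irreducibility $\mathcal C_0$ spans $\mathbb R^p$, so $A^2=I$ for every $A\in\mathcal A$. For $A=I-azz'$ this means $|z|^2\in\{0,2/a\}$, contrary to H2b. ■

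The last lemma shows that standardization errors cannot suppress large excursions. Call *$d$-perturbed chain* a sequence $(x_j)_{j\ge0}$, adapted to a filtration $(\mathcal F_j)$, such that
$$x_j=A_jx_{j-1}+\beta_j+r_j,\qquad N(r_j)\le d\,Q_j\,(1+N(x_{j-1})).$$
Here $(A_j,\beta_j,Q_j)$ is an $\mathcal F_j$-measurable copy of $(A,\beta,Q)$, independent of $\mathcal F_{j-1}$.

**Lemma 8** *In each of the two cases below, there are $c_0,C_0>0$ such that, for all large $t$ and uniformly over the $d$-perturbed chains specified,*
$$P\Big(\max_{j\le C_0\log t}N(x_j)\ge t\ \Big|\ \mathcal F_0\Big)\ge c_0t^{-s}.$$

*1) $\rho_s(a)>1$, $d$ is a small enough constant, and $x_0$ is arbitrary.*

*2) $\rho_s(a)=1$, H2b holds, $E\|A\|^{s+\alpha}<\infty$ for some $\alpha>0$, $d\le(\log t)^{-7}$ and $N(x_0)\le(\log t)^4$.*

*Proof of Lemma 8.* We work conditionally on $\mathcal F_0$. Steps 1 and 2 treat case 1, and steps 3 to 5 treat case 2.

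Step 1: growth far from the origin.

For $N(y)=1$ and $L\ge1$, put
$$G_j(y)=\min\big\{L,\ \big(N(A_jy)-N(\beta_j)/L-2dQ_j\big)_+\big\}.$$
As $L\to\infty$ and $d\to0$, $G_j(y)\to N(A_jy)$ in $L^s$, uniformly in $y$. By (8), we can fix $L$ and $\kappa>1$ so that $EG_j(y)^s\ge\kappa$ for all $y$ and all small $d$.

Suppose $N(x_0)\ge2L$. Define $W_0=1$ and $W_j=W_{j-1}G_j(x_{j-1}/N(x_{j-1}))$ up to the first time $\tau$ at which $W_j\notin[1/2,t)$. By induction, $N(x_j)\ge W_jN(x_0)$ for $j\le\tau$. The process $\kappa^{-(j\wedge\tau)}W_{j\wedge\tau}^s$ is a submartingale, so
$$1\le2^{-s}+\kappa^{-l}t^s+(Lt)^sP(\tau\le l,\ W_\tau\ge t).$$
For $l=\lceil\log(4t^s)/\log\kappa\rceil$, the last probability is at least $(Lt)^{-s}/4$.

Step 2: leaving the ball $\{N\le2L\}$.

Consider the orbit of a point $x$, including $x$ itself, under compositions of the maps $y\mapsto Ay+\beta$ with $(A,\beta)$ in the support. By (7), it contains two distinct points $y,\bar y$. If it were bounded, $\Pi_n(y-\bar y)$ would be uniformly bounded, contrary to (8). So some finite composition sends $x$ outside the ball.

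Restrict the first few pairs $(A_j,\beta_j)$ to small neighborhoods of the chosen maps, and the $Q_j$ to a large bounded interval. This event has positive probability. On it, for small $d$, every $d$-perturbed chain started near $x$ leaves the ball. By compactness, the number of steps, the probability and $d$ can be chosen uniformly over the ball. Together with step 1, this proves case 1.

Step 3: the linear products in case 2.

Let $N(z)=1$ and $U_j=N(A_j\cdots A_1z)$. By (8), $(U_j^s)$ is a martingale. By Lemma 7, there is $\gamma<1$ with
$$E[U_{j+i}^{1/2}\mid\mathcal F_j]\le C\gamma^iU_j^{1/2}.\tag{10}$$
By the maximal inequality, an interval $(y,2y]$ is visited with probability at most $y^{-s}$. By (10) and Markov's inequality, the expected number of visits after the first is bounded by a constant. So $\sum_jP(y<U_j\le2y)\le Cy^{-s}$. Summing over dyadic intervals gives
$$\sum_jE[U_j^{s+\alpha};U_j\le t]\le Ct^\alpha.$$
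Let $\tau$ be the first time at which $U_j>t$. Since $E[U_{j+1}^{s+\alpha}\mid\mathcal F_j]\le CU_j^{s+\alpha}$, we get $E[U_\tau^{s+\alpha};\tau<\infty]\le Ct^\alpha$.

By (10), $E[U_l^s;\tau>l]\le Ct^{s-1/2}\gamma^l\le1/2$ for some $l=O(\log t)$. Optional stopping and Hölder's inequality give
$$\tfrac12\le E[U_\tau^s;\tau\le l]\le(Ct^\alpha)^{s/(s+\alpha)}P(\tau\le l)^{\alpha/(s+\alpha)}.$$
Thus $P(\tau\le l)\ge ct^{-s}$, uniformly in $z$.

Step 4: the unperturbed chain.

We use a symmetrization. Let $y_0=x_0$ and $y_j=A_jy_{j-1}+\mu\beta_j$. Let $(\bar y_j)$ be the same chain with its first two innovations replaced by independent copies. We claim that $y_2=\bar y_2$ a.s. only if $(x_0,\mu)=0$.

Let $\mathcal D$ be the set of points $y$ such that $Ay+\mu\beta$ is a.s. constant. If two points of $\mathcal D$ differed by $u\ne0$, then $\xi\xi'u=Bu\ne0$ a.s. This forces $p=1$ and $\xi^2=1$, contrary to H2b. So $\mathcal D$ has at most one point.

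If $y_2=\bar y_2$ a.s., then $y_2$ is constant, so $y_1\in\mathcal D$ a.s. Then $y_1$ is constant, so $x_0\in\mathcal D$ and $y_1=x_0$. The claim follows from (7).

The vector $y_2-\bar y_2$ is linear in $(x_0,\mu)$. Hence $E\min(1,N(y_2-\bar y_2))$ is continuous, positive on the unit sphere of $\mathbb R^{p+1}$, and nondecreasing along rays. Taking $\mu=1$ from now on, we obtain $P(N(y_2-\bar y_2)\ge c)\ge c$, uniformly in $x_0$.

Apply step 3 to $y_j-\bar y_j=A_j\cdots A_3(y_2-\bar y_2)$. As the two chains have the same law, for some $l=O(\log t)$,
$$P\big(\max_{j\le l}N(y_j)>2t\big)\ge\tfrac12P\big(\max_{j\le l}N(y_j-\bar y_j)>4t\big)\ge ct^{-s}.$$

Step 5: the perturbation.

Put $h_j=\|N(x_j)\|_{L^s}$ and $\Delta_j=\|N(x_j-y_j)\|_{L^s}$. By (8),
$$h_j\le(1+Cd)h_{j-1}+C,\qquad \Delta_j\le\Delta_{j-1}+Cd(1+h_{j-1}).$$
For large $t$ we have $dl\le1$, so $h_j\le C(N(x_0)+l)$ for $j\le l$. Hence
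$$\sum_{j\le l}\Delta_j\le Cdl^2(N(x_0)+l)\le C/\log t.$$
Therefore $P(\max_{j\le l}N(x_j-y_j)>t)\le C(t\log t)^{-s}$. Together with step 4, this proves case 2. ■

### 4.2 Theorem

**Theorem 9** *Let $m_n=m$ and $1\le s\le2$. Assume H1b and that $(R,S)$ has moments of order $2s$. Suppose that one of the following holds:*

*1) $a>a_s$;*

*2) $a=a_s$, H2b holds, and $(R,S)$ has moments of some order greater than $2s$.*

*Then, for every initialization,*
$$\limsup_n\frac n{\phi_n}\|Y_n-\theta\|=\infty\quad\text{a.s.}$$

*Proof of Theorem 9.* By Lemmas 4 and 7, $\rho_s(a)\ge1$, with strict inequality if $a>a_s$. So the law of $A$ falls under case 1 or case 2 of Lemma 8. Put $e_n=X_n-\theta$. Since $e_n=n(Y_n-\theta)-(n-1)(Y_{n-1}-\theta)$, it suffices to prove that $\limsup N(e_n)/\phi_n=\infty$ a.s.

We have $e_{n+1}=A_ne_n+\beta_n+r_n(e_n)$, where
$$r_n(x)=a\big((B_n^*-B_n)(x+\theta)+F_n-F_n^*\big).$$
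By (6), there is $C_1\ge1$ such that $N(r_n(x))\le C_1\delta_nQ_n(1+N(x))$ when $\delta_n\le1$.

Step 1: time windows.

Fix $K\ge1$ and put $t_n=K\phi_n$. Take $n_1$ large and $n_{i+1}=n_i+\lceil C_0\log t_{n_i}\rceil$. Then $n_{i+1}/n_i\to1$, and
$$\sum_it_{n_i}^{-s}\ge c\sum_{n\ge n_1}\frac1{\phi_n^s\log n}=\infty.\tag{11}$$
In case 1 of Lemma 8, let $d_i=d\le1$ be the constant given there. In case 2, let $d_i=(\log t_{n_i})^{-7}$.

On window $i$, start from $e_{n_i}$ and run the recursion with $r_n$ replaced by $1_{\{C_1\delta_n\le d_i\}}r_n$. This is a $d_i$-perturbed chain. Almost surely it coincides with $(e_n)$ on the whole window for all large $i$. Indeed $\delta_n\to0$, and in case 2 the extra moments give $\delta_n=O(n^{-\eta})$ for some $\eta>0$.

Let $\mathcal E_i\in T_{n_{i+1}}$ be the event that this chain reaches $\{N\ge t_{n_i}\}$ within the window. By Lemma 8,
$$P(\mathcal E_i\mid T_{n_i})\ge c_0t_{n_i}^{-s},\tag{12}$$
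except possibly, in case 2, when $N(e_{n_i})>(\log t_{n_i})^4$.

Step 2: the exceptions in case 2 are negligible.

Since $\rho_{1/2}(a)<1$, the function $\Psi(x)=\sum_{j\ge0}E|\Pi_jx|^{1/2}$ is subadditive and comparable to $|x|^{1/2}$. Moreover $E\Psi(Ax)=\Psi(x)-|x|^{1/2}\le\gamma\Psi(x)$ for some $\gamma<1$. So, when $\delta_n\le1$,
$$E[\Psi(e_{n+1})\mid T_n]\le(\gamma+C\delta_n^{1/2})\Psi(e_n)+C.$$
Fix $\delta\in(0,1]$ with $\gamma+C\delta^{1/2}<1$. Let $J_n$ be the indicator of the event that $|e_{n_0}|\le K_0$ and $\delta_j\le\delta$ for $n_0\le j\le n$. Then $\sup_nE[J_n\Psi(e_n)]<\infty$, and
$$P\big(J_n=1,\ N(e_n)>(\log t_n)^4\big)\le C/(\log n)^2.$$
As $t_n^{-s}\le1/n$, summing and letting $n_0,K_0$ vary gives
$$\sum_nt_n^{-s}\,1_{\{N(e_n)>(\log t_n)^4\}}<\infty\quad\text{a.s.}$$

Step 3: conclusion.

By (11), (12) and step 2, $\sum_iP(\mathcal E_i\mid T_{n_i})=\infty$ a.s. Lévy's conditional Borel–Cantelli lemma shows that infinitely many $\mathcal E_i$ occur. Hence $\limsup N(e_n)/\phi_n\ge K$ a.s., and $K$ is arbitrary. ■

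### 4.3 Application: a necessary and sufficient condition

Corollary 5 and Theorem 9 together give the following statement.

**Corollary 10** *Let $m_n=m$ and $1\le s\le2$. Assume H1b, H2b, and that $(R,S)$ has moments of some order greater than $2s$. Then*
$$P\big(Y_n-\theta=o_s(\phi_n/n)\big)=\begin{cases}1&\text{if }0<a<a_s,\\0&\text{if }a\ge a_s.\end{cases}$$
*In particular, for $s=1$, $Y_n$ converges to $\theta$ a.s. if and only if $a<a_1$, that is, if and only if $E\|\Pi_n\|<1$ for some $n$. Otherwise $(Y_n)$ is a.s. unbounded.*

## 5 Examples

In these examples $m=1$ and H1b2 is assumed.

**One regressor.** Here $\rho_1(a)=E|1-a\xi^2|=1+a-2E\min(1,a\xi^2)$, so
$$a<a_1\iff E\min(\xi^2,1/a)>\tfrac12.$$
For a Gaussian regressor this gives $a_1\approx1.05$. Both the bound (3) and the mean square threshold $a_2$ equal $2/3$.

**One binary regressor.** Let its frequency be $\pi\le1/2$, and use the rule $a=1/p=1$ from the experiments of [1]. Then $E\min(\xi^2,1)=2\pi$. The average converges a.s. if $\pi>1/4$ and is a.s. unbounded if $\pi\le1/4$. So this rule can fail even for bounded standardized data, which is consistent with the explosions reported in [1] for process S21.

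**Correlated Gaussian regressors.** Here $E[A^2]=I-2aB+a^2(pB+2B^2)$. Hence $a_1\ge a_2\ge2/(p+2\lambda_{max})\ge2/(3p)$. The bound (3) is at most $\lambda$, since $b_1\ge2$. The ratio of the two ranges is thus unbounded as the regressors approach collinearity.

**Heavy tails.** If $R$ has an infinite fourth moment, (3) provides no admissible step-size. Corollary 5 still gives convergence on the nonempty interval $(0,a_1)$.

## 6 Conclusion

With a constant batch size, the averaged process with online standardized data converges almost surely for every $a<a_1$, under the second moments needed to define the regression. For nondegenerate data it is almost surely unbounded for every $a>a_1$. The values $a_s$, $1<s\le2$, play the same role for the rates of convergence. All these thresholds depend only on the law of the standardized regressors and on the batch size.

The converse is not asserted for the degenerate laws excluded by H1b. At the single value $a=a_s$, it also requires H2b and a moment of order greater than $2s$.
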